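\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newenvironment{proof}{\noindent{\bf Proof}\hspace*{1em}}{\hfill$\blacksquare$\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{Sparse Error Correction from Nonlinear Measurements up to the Identifiability Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of an $m$-dimensional state from $n$ nonlinear measurements corrupted by $k$ arbitrary errors and bounded noise. Xu, Wang, Cai and Tang proved that an iterative $\ell_1$ method is stable when every Jacobian is balanced and the measurement map is nearly linear. We construct a mixing matrix for which both conditions can be replaced by stable identifiability, a condition that every stable decoder needs. Each measurement may be any function of bounded complexity of a bounded number of mixed coordinates. Folds, critical points and saturation are allowed. For any fixed $\gamma>0$, if some decoder stably corrects $k+\gamma n$ errors, then our polynomial-time algorithm stably corrects $k$ errors, with no initial guess. For every nonconstant polynomial sensor, $2m+2k+\gamma n$ measurements suffice, with noise amplification independent of the dimension. The same count suffices for real phase retrieval, where it is optimal up to the term $\gamma n$.
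\end{abstract}

\section{Introduction}
A state $x\in\R^m$ is observed through
\begin{equation}\label{model}
y=h(x)+e+v,\qquad \|e\|_0\le k,\quad \|v\|_2\le\epsilon,
\end{equation}
where $h$ is a known map into $\R^n$. The bad data $e$ and the noise $v$ may be chosen with full knowledge of $h$ and $x$. The goal is an efficient estimate of $x$ whose error is proportional to $\epsilon$, however large the entries of $e$ are.

Xu, Wang, Cai and Tang \cite{XWCT} studied (\ref{model}) in connection with power networks. They observed that, without noise, $x$ is identifiable exactly when $h(x)$ and $h(x')$ differ in more than $2k$ places for all $x'\ne x$. Their efficient method requires much more. For $h(x)=Hx$, their Theorem II.2 gives
\begin{equation}\label{old}
\|\hat x-x\|_2\le\frac{2(C+1)}{\sigma_{\min}\alpha(C-1)}\,\epsilon,
\end{equation}
provided every $w$ in the range of $H$ satisfies $\|w\|_1\ge\alpha\sqrt n\|w\|_2$ and is \emph{balanced}: $C\|w_K\|_1\le\|w_{\overline K}\|_1$ for $|K|\le k$, where $C>1$. Their Theorem V.4 treats nonlinear $h$ by repeated linearization. It assumes that every Jacobian is balanced and that $h$ is \emph{nearly linear}, meaning that its secant matrices are close to its Jacobians.

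Both assumptions are restrictive. For Gaussian matrices, balancedness fails above $k/n\approx0.239$ even when $n\gg m$ \cite{DMT,KP}. Near-linearity fails globally for quadratic measurements. Other analyses of the iteration replace it by a good starting point \cite{BF,DR}, which must then be found separately for each model.

In this paper we close the gap between identifiability and efficient recovery for a broad class of nonlinear maps. The measurements have the form $h_i(x)=f_i(g_i(x))$. The inner map $g$ is any small Lipschitz perturbation of a matrix $H$ that we construct. The sensors $f_i:\R^q\to\R$ need not be close to linear, monotone or smooth, and they may be chosen after $H$. Up to a loss of $\gamma n$ errors, stable recovery is then possible in polynomial time whenever it is possible at all.

The result has two costs. The mixing matrix is designed, whereas \cite{XWCT} applies to any given system that meets its conditions. Our constants are also very large, although they do not depend on the dimension. We do not claim a practical estimator for an existing network.

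In our construction, each small block of sensors sees several slices of the encoded state at widely different random scales. A counting argument shows that many blocks always have few dominant slices, so their nonlinear equations can be solved by a search of constant size. Separating signals by scale is the idea behind superposition coding \cite{Cover}. To assemble the local solutions we adapt the expander construction of Alon, Edmonds and Luby \cite{AEL}, its use in list recovery \cite{HW}, and the decoding approach of Srivastava and Tulsiani \cite{ST}. The last step is the almost Euclidean argument of \cite{XWCT}.

Section \ref{main} states the main theorem and derives it from a property of $H$ that we call list contraction. Section \ref{construction} constructs matrices with this property. Section \ref{evaluation} evaluates the number of correctable errors and compares it with earlier bounds.

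\section{Bad Data Correction for Nonlinear Systems}\label{main}
Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The state lies in the unit ball $\B\subset\R^m$. We write $\|w\|_{(j)}$ for the norm of $w$ after its $\lfloor j\rfloor$ largest entries in absolute value are deleted. Thus
\[
\|w+w'\|_{(j+j')}\le\|w\|_{(j)}+\|w'\|_{(j')}.
\]
The error is measured by $\dd(x,x')=\|x-x'\|$. If $h$ is even, one may use $\dd(x,x')=\min_\pm\|x\pm x'\|$ instead. An \emph{$\ell$-hypersurface} is the zero set in $\R^q$ of a nonzero polynomial of degree at most $\ell$. Translations and dilations preserve this class.

\begin{definition}[Tame Sensor]
A function $f:\R^q\to\R$ is \emph{$\ell$-tame} if
\[
|f(c)-f(c')|\le\ell(1+\|c\|+\|c'\|)^\ell\|c-c'\|
\]
and, for every $t$, the boundary of $\{f\le t\}$ lies in an $\ell$-hypersurface.
\end{definition}

For suitable $\ell$, this includes every polynomial, every Lipschitz semialgebraic function, and every Lipschitz function of one variable with finitely many monotone pieces. Running times count real arithmetic operations. The decoder can evaluate $f_i$ and $g$, and can obtain the polynomials defining these hypersurfaces.

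\begin{theorem}[Recovery up to the Identifiability Limit]\label{thm:main}
Fix integers $q,\ell\ge1$ and $\gamma\in(0,1)$. There are constants $\vartheta,\Gamma>0$ with the following property. For large $n$ and $1\le m\le(1-\gamma)n$, a randomized polynomial-time procedure generates $H\in\R^{qn\times m}$ for which the statement below holds with probability $1-o(1)$.

Let $f_1,\dots,f_n$ be any $\ell$-tame sensors. Let $g:\B\to(\R^q)^n$ be any map with $\|g(0)\|\le\sqrt n$ and
\begin{equation}\label{near}
\|g(x)-g(x')-H(x-x')\|\le\vartheta\sqrt n\,\|x-x'\|.
\end{equation}
Put $h_i=f_i\circ g_i$, and suppose that for some $k$ and $\mu\in(0,1]$,
\begin{equation}\label{ident}
\|h(x)-h(x')\|_{(2k+\gamma n)}\ge\mu\sqrt n\,\dd(x,x')\qquad(x,x'\in\B).
\end{equation}
Then an algorithm given $y,k,\mu,\epsilon$ computes iterates $x^0=0,x^1,\dots$ such that, for every $x\in\B$ and all $e,v$ in (\ref{model}),
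\begin{equation}\label{new}
\dd(x^j,x)\le\max\Big\{2^{-j},\ \frac{\Gamma\epsilon}{\mu^2\sqrt n}\Big\}.
\end{equation}
Each iteration takes time polynomial in $n$ and $1/\mu$. If every $f_i$ has oscillation at least $r/\ell$ on every ball of radius $r$, then $\mu^2$ can be replaced by $\mu$.
\end{theorem}

\textbf{Remarks}: Apart from the term $\gamma n$, condition (\ref{ident}) is necessary. Suppose some decoder corrects $k'$ errors with error at most $\epsilon/(\mu\sqrt n)$. Write $h(x)-h(x')=e'-e+2v$, where $e,e'$ are $k'$-sparse and $2\|v\|=\|h(x)-h(x')\|_{(2k')}$. Then $h(x)+e-v=h(x')+e'+v$. The decoder's output on this vector is close to both states, so $\mu\sqrt n\,\dd(x,x')\le2\|v\|$.

The hypotheses of (\ref{old}) give $\|w\|_{(2k)}\ge\frac{C-1}{C+1}\|w\|_1/\sqrt n$. They therefore imply the condition with $2k$ deletions and $\mu\sqrt n=\sigma_{\min}\alpha(C-1)/(C+1)$. In this notation, (\ref{old}) is $2\epsilon/(\mu\sqrt n)$.

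The proof uses the following property of $H$.

\begin{definition}[List Contraction Property]
A matrix $H$ with blocks $H_1,\dots,H_n\in\R^{q\times m}$ has the \emph{$(\ell,\gamma,\nu,L)$ list contraction property} if a polynomial-time algorithm does the following. Given $\ell$-hypersurfaces $Z_1,\dots,Z_n$, it returns at most $L$ points, and every $\xi\in\B$ with
\[
\#\{i:\dist(H_i\xi,Z_i)\le\nu\}\ge m+\gamma n
\]
is within $1/2$ of one of them.
\end{definition}

Theorem \ref{thm:list} below provides $H$ with $\|H\|\le\sqrt n/2$ and the $(2\ell,\gamma/8,\nu,L)$ property, for constants $\nu\le1$ and $L$. Fix this $H$ and put $\vartheta=\nu\sqrt{\gamma/32}$. Then $g$ is $\sqrt n$-Lipschitz and $\|g\|\le2\sqrt n$ on $\B$. We assume $\gamma n\ge4$.

For $\lambda>0$, let $Z_i(\lambda)$ be a $2\ell$-hypersurface containing the boundaries of both $\{f_i\le y_i+\lambda\}$ and $\{f_i\le y_i-\lambda\}$. Identifiability forces many sensor inputs to be near these sets.

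\begin{lemma}\label{lem:respond}
Assume (\ref{ident}). Let $0<t\le1/2$, $\lambda=\mu t/2$ and $r=6t/\sqrt\gamma$. If $\epsilon\le\lambda\sqrt{\gamma n}/2$, then $\dist(g_i(x),Z_i(\lambda))\le r$ for at least $m+\gamma n/4$ indices.
\end{lemma}

\begin{proof}
Suppose the set $I$ of these indices is smaller. Choose $I_0\subseteq I$ with $|I_0|\le m-1$ and $|I\setminus I_0|\le\gamma n/4+1$. Choose $x_1$ with $t\le\|x_1\|\le1-t$ and $\|x_1-x\|\le t$. By the Borsuk--Ulam theorem there is $u$ with $\|u\|=t$ such that $x_\pm=x_1\pm u$ have the same measurements on $I_0$. These points lie in $\B$, are within $2t$ of $x$, and satisfy $\dd(x_+,x_-)=2t$ for either choice of $\dd$.

Delete $I\setminus I_0$, the support of $e$, the at most $\gamma n/4$ indices with $|v_i|\ge\lambda$, and the at most $2\gamma n/9$ indices with $\max_\pm\|g_i(x_\pm)-g_i(x)\|>r$. This removes at most $k+\gamma n$ indices.

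For a remaining $i\notin I_0$, we have $|h_i(x)-y_i|<\lambda$, and the closed ball of radius $r$ about $g_i(x)$ misses $Z_i(\lambda)$. Hence $|f_i-y_i|\le\lambda$ on that ball, and $|h_i(x_+)-h_i(x_-)|\le2\lambda$. Condition (\ref{ident}) now gives $2\mu t\le2\lambda=\mu t$, a contradiction.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:main}}\hspace*{1em}
For any point of $\B$, at most $\gamma n/2$ sensor inputs have norm above $\sqrt{8/\gamma}$. With $\Lambda=\ell(1+2\sqrt{8/\gamma})^\ell$, it follows that
\[
\|h(x)-h(x')\|_{(\gamma n)}\le\Lambda\sqrt n\,\dd(x,x').
\]
The computable score $F(x')=\|y-h(x')\|_{(k+\gamma n)}$ therefore satisfies
\begin{equation}\label{score}
\mu\sqrt n\,\dd(x',x)-\epsilon\le F(x')\le\Lambda\sqrt n\,\dd(x',x)+\epsilon .
\end{equation}

Put $\Gamma=384\Lambda\ell/(\nu\gamma)$. At iteration $j$ let $R=2^{-j}$. If $R\le\Gamma\epsilon/(\mu^2\sqrt n)$, keep the current iterate. Otherwise, assume inductively that $\dd(x^j,x)\le R$. After replacing $x$ by $-x$ if needed in the even case, $\|x^j-x\|\le R$. Define
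\[
J=\lceil\log_2(4\Lambda/\mu)\rceil,\qquad R'=2^{-J}R,\qquad r=\nu R'/2,\qquad\lambda=\mu r\sqrt\gamma/12 .
\]
Since $r\ge\nu\mu R/(16\Lambda)$, we have $\epsilon\le\lambda\sqrt{\gamma n}/2$. Thus Lemma \ref{lem:respond} applies with $t=r\sqrt\gamma/6$.

Suppose $x_0\in\B$ satisfies $\|x_0-x\|\le\varrho$, where $\varrho\ge R'$, and let $\xi=(x-x_0)/\varrho$. By (\ref{near}), $H_i\xi$ is within $\nu/2$ of $(g_i(x)-g_i(x_0))/\varrho$ for all but $\gamma n/8$ indices. Hence $H_i\xi$ is within $\nu$ of the known hypersurface
\[
(Z_i(\lambda)-g_i(x_0))/\varrho
\]
for at least $m+\gamma n/8$ indices. List contraction yields at most $L$ new centers, one within $\varrho/2$ of $x$. Projecting the centers onto $\B$ preserves this.

Start from $x^j$ with radius $R$, and apply this step to every center for $J$ generations. One of the at most $L^J$ final centers is within $R'\le\mu R/(4\Lambda)$ of $x$. Let $x^{j+1}$ minimize $F$ among them. By (\ref{score}),
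\[
\dd(x^{j+1},x)\le\frac{\Lambda R'}{\mu}+\frac{2\epsilon}{\mu\sqrt n}\le\frac R2 .
\]
This proves (\ref{new}), and $L^J$ is polynomial in $1/\mu$.

For the last assertion, use $\lambda=r/(3\ell)$ and stop when $R\le\Gamma\epsilon/(\mu\sqrt n)$. Before stopping, we again have $\epsilon\le\lambda\sqrt{\gamma n}/2$. If $e_i=0$ and $|v_i|<\lambda$, then $\dist(g_i(x),Z_i(\lambda))\le r$, since otherwise $f_i$ would have oscillation at most $2\lambda<r/\ell$ on a ball of radius $r$. There are at least $n-k-\gamma n/4$ such indices. The Borsuk--Ulam argument and (\ref{ident}) give $n-m+1>2k+\gamma n$, so this number is at least $m+\gamma n/4$. The rest is unchanged.\hfill$\blacksquare$

\section{Establishing the List Contraction Property}\label{construction}
\begin{theorem}\label{thm:list}
For all $q,\ell,\gamma$ there are $\nu\in(0,1]$ and $L$ such that, for large $n$ and $1\le m\le(1-\gamma)n$, a randomized polynomial-time procedure generates, with probability $1-o(1)$, a matrix with $\|H\|\le\sqrt n/2$ and the $(\ell,\gamma,\nu,L)$ list contraction property.
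\end{theorem}

The matrix first encodes $x$ as $V$ \emph{slices} $z_v\in\R^s$, where $s$ is a large constant. It then mixes slices into sensor inputs. The decoder finds a short list for each slice and then chooses consistently among the lists.

For $z,z'\in\R^d$, define
\[
|z|_p=\Big(\frac1d\sum_j|z_j|^p\Big)^{1/p},\qquad
\rho(z,z')=\frac1d\sum_j\min\{1,|z_j-z'_j|\}.
\]
Then $\rho$ is a metric and $\rho(z,z')\le|z-z'|_2$. A standard Gaussian matrix has independent $N(0,1)$ entries. We use three known facts.

\begin{itemize}
\item[(F1)] A standard Gaussian $D\times d$ matrix $A$ has $\|A\|\le\frac32(\sqrt D+\sqrt d)$ with probability tending to one as $D\to\infty$. For each $\delta>0$ there is $\alpha\in(0,1]$ such that, if $d\le(1-\delta)D$, it also satisfies $\alpha\|x\|\le|Ax|_1\le|Ax|_2\le3\|x\|$ for all $x$, with probability tending to one. See \cite{Kashin} and \cite[Secs.~III--IV]{XWCT}.
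\item[(F2)] Let $\Sigma\subset\R^M$ be a real algebraic set of codimension at least $c$. For $\nu\le1$, its $\nu$-neighborhood has volume at most $C\nu^c$ inside any unit ball, where $C$ depends only on $M$ and the degrees of the defining polynomials \cite{Wongkew}. Summing over unit balls gives $P(\dist(X,\Sigma)\le\nu)\le C'\nu^c$ for a Gaussian vector $X$ of any mean. Here $C'$ also depends on positive upper and lower bounds for the eigenvalues of its covariance.
\item[(F3)] For each $\lambda>0$ there is a degree $\Delta$ such that, for all large $V$, one can construct in polynomial time a $\Delta$-regular graph on $V$ vertices whose normalized adjacency matrix $W$ satisfies $\|W-\mathbf1\mathbf1^T/V\|\le\lambda$ \cite{Alon}.
\end{itemize}

\subsection{Short Lists for Small Gaussian Systems}
The next lemma follows the linear independence argument of Zyablov and Pinsker \cite{ZP}. It is important that $L$ does not depend on $D$, and that $\nu$ in part (b) does not depend on $\ell$.

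\begin{lemma}\label{lem:short}
Fix $\omega,\sigma\in(0,1)$ and $q,\ell$. Let $A_1,\dots,A_D$ be independent standard Gaussian $q\times d$ matrices, with $d\le D$. Consider sets $X$ of either of the following kinds.
\begin{itemize}
\item[(a)] For some $\ell$-hypersurfaces $Z_i$, the set $X$ consists of all $\xi$ with $\|\xi\|\le1$ and $\dist(A_i\xi,Z_i)\le\nu$ for at least $d+\omega D$ indices.
\item[(b)] Here $q=1$, and the indices form a fixed number $\Delta$ of equal groups. For some sets $Y_1,\dots,Y_\Delta\subset\R^{D/\Delta}$ of size at most $\ell$, the set $X$ consists of all $\xi$ with $\|\xi\|\le1$ for which some $\chi\in\prod_eY_e$ has $|A_i\xi-\chi_i|\le\nu$ for at least $d+\omega D$ indices.
\end{itemize}
There are $\nu\in(0,1)$ and $L$, depending only on $\omega,\sigma,q,\ell$, such that with probability tending to one as $D\to\infty$, every $\sigma$-separated subset of every such $X$ has at most $L$ points. In (b), $\nu$ depends only on $\omega,\sigma$.
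\end{lemma}

\begin{proof}
Let $\ell_0=\binom{q+\ell}{q}$ and $r=\lceil4\ell_0/\omega\rceil$, and take $\nu\le\sigma/8$. By (F1), we may assume that the stacked matrix has norm at most $3\sqrt{qD}$. Round $X$ to a fixed net of the unit ball of mesh $\nu\sqrt{\omega/(18q)}$. The net has at most $(C_1/\nu)^d$ points, where $C_1=C_1(\omega,q)\ge1$. Each rounded point agrees, at accuracy $2\nu$, on at least $d+\omega D/2$ indices.

Call $\xi_1,\dots,\xi_r$ a \emph{chain} if each is at distance more than $\sigma/8$ from the span of its predecessors. If the rounded set has no chain, then $X$ is within $\sigma/4$ of a subspace of dimension less than $r$. Projecting onto that subspace gives the conclusion with $L=\lceil(5/\sigma)^r\rceil$.

It remains to exclude chains. Fix a chain of net points, and sets $J_i\subseteq\{1,\dots,r\}$ recording which points agree at index $i$. There are at most $2^{rD}$ choices of these sets, and
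\begin{equation}\label{excess}
\sum_i(|J_i|-\ell_0)\ge r(d+\omega D/4).
\end{equation}

In case (a), the $J_i$-tuples of points of $\R^q$ lying on a common $\ell$-hypersurface form an algebraic set, defined by a rank condition on the matrix of monomials. Its dimension is at most $\ell_0+(q-1)|J_i|$. The Gram matrix of a chain has determinant at least $(\sigma/8)^{2r}$ and trace at most $r$. Its eigenvalues, and those of its principal submatrices, are therefore bounded above and below. By (F2), the required agreement at index $i$ has probability at most $C_2^r\nu^{|J_i|-\ell_0}$, where $C_2$ does not depend on $\nu$ or $D$.

In case (b), also fix the label of the member of $Y_e$ used by each $\xi_j$. There are at most $\ell^{r\Delta}\le2^{rD}$ choices when $D$ is large. All but $\ell$ members $j$ of $J_i$ share their label with an earlier member $j'$, which forces $|A_i\xi_j-A_i\xi_{j'}|\le4\nu$. Given all the earlier values, this has probability at most $64\nu/\sigma$. The same bound $C_2^r\nu^{|J_i|-\ell_0}$ follows, now with $C_2=64/\sigma$.

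The indices are independent. By (\ref{excess}) and a union bound, the probability that any rounded set contains a chain is at most $(4C_1C_2\nu^{\omega/4})^{rD}$. This tends to zero for small $\nu$.
\end{proof}

Once such matrices of constant size are fixed, the lemma gives a \emph{local search} that runs in constant time. Test the points of a fine net for membership in $X$, and return a maximal $\sigma$-separated subset of those that pass. In (a), each test has constant cost by quantifier elimination. The search returns at most $L$ points. Every $\xi$ in the unit ball that has the required agreement at accuracy $\nu/2$ is within $2\sigma$ of one of them.

\subsection{From Sensors to Slices}
Fix $\delta\in(0,1/2]$ with $1/\delta$ an integer, and put $b=4/\delta$.

\begin{lemma}\label{lem:inner}
For all $q,\ell$ and $\eta\in(0,1)$ there are $\nu_0\in(0,1]$, $L_1$ and $C_0\ge1$ such that the following holds for every sufficiently large fixed $s$. Let $N\le V\le bN$ and $N\to\infty$. With probability $1-o(1)$, one can generate linear maps $T_i:(\R^s)^V\to\R^q$, $1\le i\le bsN$, with
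\[
\sum_i\|T_iz\|^2\le C_0^2sV|z|_2^2
\]
and the following property. Given $\ell$-hypersurfaces $Z_i$, a polynomial-time algorithm returns lists $\mathcal L_v\subset\R^s$ of size at most $L_1$. If $|z|_2\le9$ and $\dist(T_iz,Z_i)\le\nu_0$ for at least $(V+16N)s$ indices, then some $\chi\in\prod_v\mathcal L_v$ satisfies $\rho(z,\chi)\le2\eta$.
\end{lemma}

\begin{proof}
\emph{The graph.} Divide the sensors into $N$ blocks of size $bs$. Let $\Delta=\lceil(b+2)/(\eta\delta)\rceil$. Join blocks to slices using $\Delta$ independent uniformly random injections. Each block has $\Delta$ edges and each slice has at most $\Delta$. Write $u(e)$ and $v(e)$ for the block and the slice of an edge $e$. Except with probability $2^{V+N}(1-\eta)^{\delta N\Delta}=o(1)$,
\begin{equation}\label{expand}
\text{every set of at least $\eta V$ slices is adjacent to all but at most $\delta N$ blocks.}
\end{equation}

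\emph{The local matrix.} Let $\nu_1,L_0$ be the constants of Lemma \ref{lem:short}(a) for $\omega=1/b$ and $\sigma=1/(4\sqrt\Delta)$. For large $s$, that lemma and (F1) allow us to fix a matrix $A$ with blocks $A_{i,e}\in\R^{q\times s}$, where $i\le bs$ and $e\le\Delta$, with two properties. First, $\|A\|\le C_A\sqrt s$, where $C_A=2(\sqrt{qb}+\sqrt\Delta)$. Second, the lemma holds for the columns indexed by every set $S\subseteq\{1,\dots,\Delta\}$ with $1\le|S|<b$. Every block uses this same $A$. Choose a positive integer $\kappa$ with $C_A2^{-\kappa}\le\nu_1/4$.

\emph{The scales.} Let $Q=2^{\Delta+1}(\kappa+1)^{b+2}$. Give the edges independent uniform weights $w_e\in\{1,\dots,Q\}$. With high probability, for all $p\in\mathbb Z^V$ and $\theta\in\mathbb Z^N$,
\begin{equation}\label{ties}
\#\{e:0\le w_e+p_{v(e)}-\theta_{u(e)}\le\kappa\}<V+2N.
\end{equation}
Indeed, it suffices to prove this with the middle expression reduced modulo $Q$. There are then $Q^{V+N}$ choices of $(p,\theta)$. The failure probability is at most
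\[
Q^{V+N}\,2^{\Delta N}\Big(\frac{\kappa+1}{Q}\Big)^{V+2N}\le2^{-N}.
\]
For a sensor $i$ in block $u$, define
\[
T_iz=s^{-1/2}\sum_{e:\,u(e)=u}2^{-w_e}A_{i,e}z_{v(e)} .
\]
The norm bound holds with $C_0=C_A\sqrt\Delta$.

\emph{The algorithm.} Choose $B\ge1$ with $81\Delta b/B^2\le\delta$, and an integer $P\ge1$ with $B2^{-P}\le\eta$. Put $\Theta=P+Q$ and $\nu_0=2^{-\Theta}\nu_1/4$. Start with $\mathcal L_v=\{0\}$, and run $1+\Theta b\Delta/\delta$ rounds.

In a round, each block tries every choice of the following: a current list element $\hat z_e\in\mathcal L_{v(e)}$ for each of its edges, a nonempty set $S$ of fewer than $b$ of its edges, and an integer $\theta\in\{1,\dots,\Theta\}$. It sets
\[
\varrho=\sqrt\Delta\,B2^{-\theta},\qquad c_i=s^{-1/2}\sum_e2^{-w_e}A_{i,e}\hat z_e,
\]
and runs the local search on the columns $S$ with the hypersurfaces $(Z_i-c_i)/\varrho$. For each output $\hat\xi$ and each $e\in S$, the vector
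\begin{equation}\label{update}
\hat z_e+2^{w_e}\varrho\sqrt s\,\hat\xi_e
\end{equation}
is added to $\mathcal L_{v(e)}$ at the end of the round. Lists of size at most $M$ grow to size at most $M+\Delta M^\Delta2^\Delta\Theta L_0$. Their final size is thus bounded by a constant $L_1$ that does not depend on $s$.

\emph{Counting useful blocks.} Fix $z$ as in the statement. Call a slice \emph{heavy} if $|z_v|_2>B$. At most $81\Delta V/B^2\le\delta N$ blocks are adjacent to heavy slices. For the analysis only, we maintain integers $p_v$, initially zero, such that
\begin{equation}\label{invariant}
\min_{\hat z\in\mathcal L_v}|z_v-\hat z|_2\le B2^{-p_v}
\end{equation}
for every slice that is not heavy. Heavy slices keep $p_v=0$.

Let $U=\{v:p_v<P\}$, and suppose $|U|\ge\eta V$ at the start of a round. For each block $u$, put
\[
\theta_u=\min_{u(e)=u}(w_e+p_{v(e)}),\qquad
S_u=\{e:u(e)=u,\ w_e+p_{v(e)}\le\theta_u+\kappa\}.
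\]
Let $a_us$ be the number of its sensors with $\dist(T_iz,Z_i)\le\nu_0$. Call $u$ \emph{useful} if it is adjacent to $U$, is adjacent to no heavy slice, and satisfies $a_u\ge|S_u|+2$. If there are $N'$ useful blocks, then (\ref{expand}), (\ref{ties}) and $a_u\le b$ give
\[
V+16N\le\sum_ua_u\le\sum_u(|S_u|+2)+b(N'+2\delta N)\le V+12N+bN'.
\]
Hence $N'\ge\delta N$.

\emph{Progress.} A useful block has $\theta_u\le\Theta$ and $1\le|S_u|<b$. One of its trials therefore uses $\theta=\theta_u$, $S=S_u$, and list elements satisfying (\ref{invariant}). For that trial, set
\[
\xi_e=\frac{2^{-w_e}(z_{v(e)}-\hat z_e)}{\varrho\sqrt s}.
\]
Then $T_iz=c_i+\varrho\sum_eA_{i,e}\xi_e$, with $\|\xi_S\|\le1$ and $\|\xi_{\overline S}\|\le2^{-\kappa}$. The edges outside $S$ contribute more than $\nu_1/4$ to $\sum_eA_{i,e}\xi_e$ for at most $s$ sensors. Also $\nu_0/\varrho\le\nu_1/4$. Thus $\xi_S$ agrees with the shifted hypersurfaces at accuracy $\nu_1/2$ on at least $(|S|+1)s$ sensors, as the local search requires.

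Some output is therefore within $1/(2\sqrt\Delta)$ of $\xi_S$. On an edge $e$ attaining $\theta_u$, the vector (\ref{update}) has error in $|\cdot|_2$ at most
\[
2^{w_e}\varrho/(2\sqrt\Delta)=B2^{-p_{v(e)}-1}.
\]
We increase $p_v$ by one for every slice improved in this way. There are at least $\delta N/\Delta$ such slices.

Each increased value was less than $\Theta$, so there are at most $\Theta V\le\Theta bN$ increases in total. Hence $|U|<\eta V$ by the last round. Every slice outside $U$ then has a list element within $\eta$ in $|\cdot|_2$. Choosing these elements gives $\rho(z,\chi)\le2\eta$.
\end{proof}

\subsection{From Slices to the State}
There are exponentially many ways to choose from the lists. We reduce them to a constant number using a version of the local-to-global argument of Barak, Raghavendra and Steurer \cite{BRS}.

\begin{lemma}\label{lem:rank}
Let $W$ be a doubly stochastic $V\times V$ matrix with $\|W-\mathbf1\mathbf1^T/V\|\le t^2/2$. If $0\le M_{av}\le W_{av}$ for all $a,v$, then $M$ has at most $4/t^4$ singular values that are at least $t$.
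\end{lemma}

\begin{proof}
Take $r$ such singular values. Let $\phi_a,\psi_v\in\R^r$ be the rows of the matrices of left and right singular vectors. Then $tr\le\sum_{a,v}W_{av}|\langle\phi_a,\psi_v\rangle|$. Put $\Phi_a=\phi_a\phi_a^T/\|\phi_a\|$, with value zero when $\phi_a=0$, and define $\Psi_v$ similarly. Since $\sum W_{av}\|\phi_a\|\|\psi_v\|\le r$, the Cauchy--Schwarz inequality gives
\[
t^2r\le\sum_{a,v}W_{av}\langle\Phi_a,\Psi_v\rangle
\le\frac1V\Big\|\sum_a\Phi_a\Big\|_F\Big\|\sum_v\Psi_v\Big\|_F+\frac{t^2r}2 .
\]
Moreover, $\|\sum_a\Phi_a\|_F^2\le\sum_{a,a'}|\langle\phi_a,\phi_{a'}\rangle|\le V\sqrt r$, and likewise for $\Psi$. Hence $t^2r/2\le\sqrt r$.
\end{proof}

\begin{lemma}\label{lem:outer}
There is $\eta\in(0,1)$, depending only on $\delta$, such that for every $L_1$ there are a constant $L$ and arbitrarily large $s$ with the following property. Let $m\le(1-\delta)^2Vs$ and $V\to\infty$. With probability $1-o(1)$, one can generate a linear map $z:\R^m\to(\R^s)^V$ with $|z(x)|_2\le9\|x\|$ that has the following decoder. Given lists $\mathcal L_v$ of size at most $L_1$, it returns at most $L$ points in polynomial time. Every $x\in\B$ with $\rho(z(x),\chi)\le2\eta$ for some $\chi\in\prod_v\mathcal L_v$ is within $1/2$ of one of them.
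\end{lemma}

\begin{proof}
\emph{Constants.} Take $\alpha$ from (F1), and put
\[
\beta=(\alpha^2/36)^2,\qquad B=\sqrt{72/\beta},\qquad\sigma=\beta/(48B).
\]
Let $\nu_2$ be given by Lemma \ref{lem:short}(b) for this $\sigma$ and $\omega=\delta/2$. Set $\eta=\beta\delta\nu_2/64$, which depends only on $\delta$. Given $L_1$, let $L_2$ be the list size in that lemma for $\ell=L_1$, and put $t=\beta/(16L_1L_2)$. By (F3), take a $\Delta'$-regular bipartite graph with $V$ vertices on each side whose normalized matrix $W$ satisfies Lemma \ref{lem:rank}.

\emph{Encoding.} Let $s$ be a large multiple of $\Delta'/\delta$, and let $s'=(1-\delta)s$. Fix an $s\times s'$ matrix $A'$ that satisfies (F1) and Lemma \ref{lem:short}(b) with $\Delta'$ groups. Put $E=A'/\sqrt{s'}$.

Multiply $x$ by a standard Gaussian $Vs'\times m$ matrix, and split the result into pieces $\xi_a\in\R^{s'}$ indexed by the left vertices. Divide $E\xi_a$ equally among the edges at $a$. The slice $z_v(x)$ collects the coordinates on the edges at the right vertex $v$. Applying (F1) twice gives
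\begin{equation}\label{kashin}
\alpha^2\|x\|\le|z(x)|_1\le|z(x)|_2\le9\|x\| .
\end{equation}

\emph{Lists on the left.} The given lists provide at most $L_1$ possibilities on each edge. At each left vertex $a$, divide these by $B$, run local search (b), and multiply its outputs by $B\sqrt{s'}$. Denote the results by $\xi_{a,1},\dots,\xi_{a,L_2}$. Short lists on either side are padded with zeros.

Fix $x,\chi$ as in the statement, and let $\chi^a$ be the part of $\chi$ on the edges at $a$. By Markov's inequality, all but a fraction $\beta/4$ of the left vertices satisfy
\[
|\xi_a|_2\le B,\qquad\rho(E\xi_a,\chi^a)\le\delta\nu_2/4 .
\]
At such a vertex, the agreement is within $\nu_2/2$ on at least $s'+\delta s/2$ coordinates. Some $j$ therefore has $|\xi_{a,j}-\xi_a|_2\le2\sigma B$, and so $\rho(E\xi_{a,j},E\xi_a)\le\beta/8$. Writing $c(a,j)=\rho(E\xi_{a,j},\chi^a)$, we obtain
\begin{equation}\label{cost}
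\frac1V\sum_a\min_jc(a,j)\le\frac\beta4+\frac\beta8+2\eta\le\frac\beta2 .
\end{equation}

\emph{Choosing from the lists.} The costs $c(a,j)$ are unknown, but we can list approximations to them. For $j\le L_2$ and $j'\le L_1$, define a known matrix $M^{jj'}$ as follows. Its entry on an edge $(a,v)$ is $1/\Delta'$ times the $\rho$-distance, on that edge, between $E\xi_{a,j}$ and the $j'$th member of $\mathcal L_v$. Its other entries are zero. If $U_{j'}$ is the set of slices at which $\chi$ uses member $j'$, then
\[
c(\cdot,j)=\sum_{j'}M^{jj'}\mathbf1_{U_{j'}} .
\]
By Lemma \ref{lem:rank}, each summand is within $t\sqrt V$ of a known subspace of dimension at most $4/t^4$, spanned by leading singular vectors. Each summand also has norm at most $\sqrt V$. It is therefore within $2t\sqrt V$ of one of at most $(3/t)^{4/t^4}$ known net points.

Enumerate all choices of these net points for all pairs $(j,j')$. This gives at most $L=L(t,L_1,L_2)$ tables $\tilde c$, one of which satisfies
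\[
\frac1V\sum_a\max_j|\tilde c(a,j)-c(a,j)|\le2tL_1L_2=\frac\beta8 .
\]
For each table, choose $j(a)$ to minimize $\tilde c(a,\cdot)$, and let $\hat z$ consist of the vectors $E\xi_{a,j(a)}$. For the accurate table, (\ref{cost}) gives $\rho(\hat z,z(x))\le\beta/2+\beta/4+2\eta<\beta$.

\emph{Regression.} For each $\hat z$, output a minimizer $\hat x$ of $|\hat z-z(x')|_1$ over $x'\in\R^m$. Consider the accurate table. Let $K$ be the set of coordinates where $\hat z$ and $z(x)$ differ by more than one. It contains at most a fraction $\beta$ of the coordinates, and the other coordinates contribute at most $\beta$ to $|\hat z-z(x)|_1$. Put $w=z(\hat x-x)$, and let $w_K$ be $w$ set to zero outside $K$. As in \cite{XWCT}, optimality and the triangle inequality give $|w|_1-2|w_K|_1\le2\beta$. Since $|w_K|_1\le\sqrt\beta\,|w|_2$, (\ref{kashin}) yields
\[
(\alpha^2-18\sqrt\beta)\|\hat x-x\|\le2\beta .
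\]
Thus $\|\hat x-x\|\le4\beta/\alpha^2<1/4$. The estimates have constant slack, so the singular vectors and the regressions are needed only to constant accuracy.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:list}}\hspace*{1em}
Choose $\delta\le\gamma/8$. Take $\eta$ from Lemma \ref{lem:outer}, then $\nu_0,L_1,C_0$ from Lemma \ref{lem:inner}, and finally $L$ and a value of $s$ suitable for both lemmas. Put
\[
N=\lfloor n/(bs)\rfloor,\qquad V=\lceil(m+2\delta n)/s\rceil .
\]
For large $n$ we have $N\le V\le bN$, $Vs\le n$ and $m\le(1-\delta)^2Vs$. Define $H_ix=T_iz(x)/(18C_0)$ for $i\le bsN$, and $H_i=0$ otherwise. Then $\|H\|\le\sqrt n/2$.

Let $\nu=\nu_0/(18C_0)$. A point of $\B$ that agrees on $m+\gamma n$ indices agrees on at least
\[
m+8\delta n-bs\ge Vs+4\delta n\ge(V+16N)s
\]
of the first $bsN$. The algorithms of Lemmas \ref{lem:inner} and \ref{lem:outer}, run in that order, give the required list.\hfill$\blacksquare$

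\section{Evaluating the Number of Correctable Errors}\label{evaluation}
It remains to determine when (\ref{ident}) holds with $\mu$ independent of $n$. We use the freedom in (\ref{near}) to add a small Gaussian perturbation. Let $G\in\R^{qn\times m}$ and $G_0\in\R^{qn}$ be independent and standard Gaussian. Put $\tau=\vartheta/(3\sqrt q)$ and $H'=H+\tau G$. With high probability, both $H'x$ and $H'x+\tau G_0$ are admissible choices of $g(x)$.

\begin{corollary}\label{cor:counts}
Fix $\gamma>0$. In each case below, (\ref{ident}) holds with probability $1-o(1)$, for some $\mu>0$ independent of $n,m,k$.
\begin{enumerate}
\item \emph{Polynomial sensors.} Every $f_i$ equals a fixed nonconstant polynomial $f$ on $\R^q$, $g(x)=H'x+\tau G_0$, and $2m+2k\le(1-4\gamma)n$.
\item \emph{Phase retrieval.} Here $q=1$, $h_i(x)=|H'_ix|$, the error is measured up to sign, and $2m+2k\le(1-4\gamma)n$.
\item \emph{Monotone sensors.} Here $q=1$, each $f_i$ is $\ell$-bi-Lipschitz, $g(x)=H'x$, and $m+2k\le(1-4\gamma)n$.
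\end{enumerate}
Consequently, simultaneously for all $x\in\B$ and all $e,v$ in (\ref{model}), the algorithm achieves error $\max\{2^{-j},O(\epsilon/\sqrt n)\}$ in time polynomial in $n$ and $j$.
\end{corollary}

\begin{proof}
Condition on $H$, and let $u$ range over unit vectors and $x$ over $\B$. In case 1, put $P_i=(g_i(x),H'_iu)$ and $d=2m$. In the other cases, put $P_i=H'_iu$ and $d=m$. For fixed parameters, the $P_i$ are independent Gaussian vectors with covariance eigenvalues in $[\tau^2/3,3\tau^2]$. With high probability, their concatenation is a $\sqrt n$-Lipschitz function of the parameters.

Fix a hypersurface $Z$. We claim that for a small constant $\nu_3$, with high probability, every parameter value satisfies
\begin{equation}\label{count}
\#\{i:\dist(P_i,Z)\le\nu_3\}\le d+\gamma n .
\end{equation}
Round the parameters to a net of mesh $\nu_3\sqrt{\gamma/2}$. A violation leaves more than $d+\gamma n/2$ indices within distance $2\nu_3$. By (F2), this has probability at most
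\[
(C/\nu_3)^d\,2^n(C\nu_3)^{d+\gamma n/2},
\]
which tends to zero for small $\nu_3$. The choice of $\nu_3$ depends on $Z$ only through its degree.

In case 3, take $Z=\{0\}$. Then $|h_i(x)-h_i(x')|\ge\nu_3\|x-x'\|/\ell$ outside $m+\gamma n$ indices. In case 2, use the same $Z$ and the identity $\big||a|-|a'|\big|=\min_\pm|a\pm a'|$. It gives $|h_i(x)-h_i(x')|\ge\nu_3\,\dd(x,x')$ outside $2m+2\gamma n$ indices.

In case 1, consider the polynomials
\[
\Phi_t(c,w)=\frac{f(c+tw)-f(c)}t,\qquad 0\le t\le2,
\]
extended by continuity to $t=0$. Each is nonzero, since its part that is linear in $w$ is $\langle\nabla f(c),w\rangle$. Let $\mathcal D$ be the closed ball of radius $\sqrt{5/\gamma}$ in $\R^{2q}$. By compactness, there is $\lambda>0$ such that every $|\Phi_t|$ exceeds $2\lambda$ somewhere in every ball of radius $\nu_3$ centered in $\mathcal D$. Choose a finite set $\mathcal T\subset[0,2]$ such that every $\Phi_t$ is within $\lambda$ on $\mathcal D$ of some $\Phi_{t'}$ with $t'\in\mathcal T$.

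A point of $\mathcal D$ with $|\Phi_t|\le\lambda$ is then within $\nu_3$ of the hypersurface $\{\Phi_{t'}^2=4\lambda^2\}$, whose degree is at most $2\deg f$. Apply (\ref{count}) to these finitely many hypersurfaces. Since $\sum_i\|P_i\|^2\le5n$, at most $\gamma n$ of the $P_i$ lie outside $\mathcal D$. Hence
\[
|h_i(x+tu)-h_i(x)|=t|\Phi_t(P_i)|\ge\lambda t
\]
outside $2m+2\gamma n$ indices.

In every case, at least $\gamma n$ indices obeying the lower bound survive the deletion of $2k+\gamma n$ entries. This proves (\ref{ident}).
\end{proof}

The count in case 2 is optimal up to the slack, for every measurement matrix. If $n-2k\le2m-2$, divide $n-2k$ rows into two sets of at most $m-1$ rows. These sets have nonzero null vectors $u$ and $u'$, which we may take to be short. As in \cite{BCE}, the states $u+u'$ and $u-u'$ are distinct up to sign and have the same magnitudes on all these rows. No decoder can then correct $k$ errors. The count in case 3 is optimal in the same sense, since the Borsuk--Ulam theorem forces $n\ge m+2k$ for every continuous measurement map.

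\subsection{Comparisons with Earlier Guarantees}
The convergence theorem of \cite{XWCT} does not cover case 2, where the Jacobians at $x$ and $-x$ are negatives of each other. In case 1 we need no bound on the variation of the Jacobian relative to its smallest singular value. That case includes the formula for the power flow on a line, which is a quadratic polynomial in four rectangular coordinates, when it is applied to the mixed coordinates. For linear Gaussian measurements with $m/n=1/2$, \cite{XWCT} reports a recoverable fraction of $0.0289$. Case 3 allows every fraction below $1/4$.

For phase retrieval with Gaussian matrices, efficient methods correct a constant fraction of outliers when $n/m$ is a sufficiently large constant \cite{Hand,DR}. Even the global minimizer of the $\ell_1$ loss on magnitudes tolerates only a fraction of about $0.2043$ of adversarial errors \cite{HLX}. Case 2 allows every fraction below $1/2-m/n$. When $k=0$, it gives stable polynomial-time recovery of every signal at any fixed ratio $n/m>2$.

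Recent robust algorithms for single-index models apply to link functions whose loss has a convex basin \cite{DCB}. Theorem \ref{thm:main} has no such assumption and allows sensors with several inputs. For analytic models, $2m+1$ random measurements are known to give uniform identifiability \cite{APSS}, but that result provides neither stability nor an algorithm. Spatial coupling also uses designed matrices to reach information-theoretic limits efficiently \cite{DJM,BKZZ}. Those results concern linear measurements, and signals or errors that are independent of the matrix and have a known distribution. Here a single matrix handles every state, every error pattern, and every tame sensor system that satisfies (\ref{ident}).

\end{document}
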